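# A dichotomy for the core of discrete optimization games

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which classes of discrete optimization games have cores described by a small dual program. A class is generated by any finite set of nonlinear terms and constraints over a finite set of actions, together with arbitrary separable terms. If it can simulate both an implication and an exclusion on the same action, then some of its cores require semidefinite programs of size $2^{n^{\Omega(1)}}$, and core non-emptiness is $\Delta_2^p$-complete. In every other case, the core is cut out by a bounded number of convex games and one linear packing game, and has a dual linear program with linearly many inequalities. We also prove a polynomial-time versus NP-hard dichotomy for finding a core member. For binary variables there are exactly three good classes. In particular, the individual subadditivity assumed by Du, Fang, Liu, Lu and Wu is the exact boundary for packing games.

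## 1 Introduction

Our main result, Theorem 1 in Section 3.2, is a dichotomy for the core of the $n$-player games
$$
\mathbb B^n\ni w\mapsto \nu(w):=\max_{x\in D^m}\,[\,f(x):A\chi(x)\le w\,].\tag{1}
$$
Here $\mathbb B=\{0,1\}$ and $D$ is a finite set containing $0$. Each of $m$ activities is either idle or run in a *mode* from $D\setminus\{0\}$, and $\chi(x)\in\mathbb B^m$ indicates the support of $x$. The matrix $A\in\mathbb B^{n\times m}$ has no zero column and records which players each activity needs. The core is
$$
\operatorname{core}(\nu):=\{y\in\mathbb R^n:\mathbf 1^Ty=\nu(\mathbf 1),\ w^Ty\ge\nu(w)\ \ \forall w\in\mathbb B^n\}.
$$

Functions take values in $\mathbb Q\cup\{-\infty\}$, where $-\infty$ encodes a violated constraint. A function is *grounded* if it vanishes at the origin. A *language* $\Gamma$ is a set of grounded functions on powers of $D$. A *$\Gamma$-objective* is a function
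$$
f(x)=\sum_{v=1}^m\ell_v(x_v)+\sum_{t=1}^s c_t\,g_t(x_{\sigma_t}).\tag{2}
$$
The $\ell_v$ are arbitrary grounded unary functions, $g_t\in\Gamma$, $c_t\in\mathbb Q_+$, and each $\sigma_t$ is a tuple of distinct coordinates. We set $0\cdot(-\infty)=-\infty$.

We call (1) a *$\Gamma$-game* if $f$ is a $\Gamma$-objective and $A\chi(x)\le\mathbf 1$ whenever $f(x)$ is finite. The last condition only asks that competition for players be recorded in the language. It always holds for $A=I$. Let NAND be the binary function equal to $-\infty$ when both arguments are nonzero, and to $0$ otherwise. If $\mathrm{NAND}\in\Gamma$, then every matrix $A$ is allowed, because adding NAND terms for overlapping columns does not change the game.

Du et al. (2026) call a core *fully characterized* when there is a criterion for non-emptiness and a dual program whose optimal solutions are the core members. The Bondareva–Shapley theorem always supplies such a program, with $2^n$ constraints. The substantive question is when a small one exists.

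Two mechanisms are known. The first is packing duality. It was developed for linear games by Owen (1975), Samet and Zemel (1984) and Deng et al. (1999). Du et al. extended it to individually subadditive objectives and asked what happens beyond that class. The second is convexity (Shapley, 1971). Here the closest polyhedral work is that of Grabisch and Tiwary (2026), who give small extended formulations for the cores of $k$-additive $(k-1)$-monotone games. Their lower bounds concern cones of games rather than cores. Hardness is known for particular representations, such as graph games (Deng and Papadimitriou, 1994) and games with coalition structures (Greco et al., 2011).

We prove that these two mechanisms, used together, account for every language whose cores have small descriptions. This classification needs no complexity assumption.

The language-based viewpoint and the use of gadgets come from valued constraint satisfaction (Cohen et al., 2006), where the complexity of maximizing (2) is classified (Kolmogorov and Živný, 2013; Kolmogorov et al., 2017). The boundary for the core is different. Maximum cut is NP-hard, for example, yet its game has a trivial dual program. The reason is that a coalition may always stay idle, so a gadget cannot force a variable to be nonzero. Lemma 4 overcomes this obstacle by deriving convexity from the absence of a single gadget. Lemma 5 then adapts the pair-graph method of Kolmogorov and Živný. It lets us discard modes until a local linear program becomes exact, even when maximizing $f$ is NP-hard.

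Section 2 collects the tools we cite. Section 3 states and proves the dichotomy. Section 4 treats computation, and Section 5 gives applications, including the answer to the question of Du et al. Section 6 lists open questions.

## 2 Preliminaries and notations

Write $\operatorname{dom}f=\{x:f(x)>-\infty\}$ and $p(T)=\sum_{v\in T}p_v$. The *restriction* $x|_T$ agrees with $x$ on $T$ and is zero elsewhere. The function $\delta_R$ is $0$ on $R$ and $-\infty$ outside $R$. A *box* is a product of subsets of $D$, and restricting a function to a box $B$ means adding $\delta_B$.

Let $\Omega=\{y:w^Ty\ge\nu(w)\ \forall w\}$. We have $\nu\ge0$, and each $x\in\operatorname{dom}f$ is available to the coalition $A\chi(x)$. Hence
$$
\Omega=\{y\ge0:\ f(x)\le (A^Ty)^T\chi(x)\ \ \forall x\in D^m\}.\tag{3}
$$
The core is non-empty exactly when $\min_{y\in\Omega}\mathbf 1^Ty=\nu(\mathbf 1)$, and it is then the set of minimizers.

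Let $\Delta$ be a finite set of functions, not necessarily grounded. Call $\Delta$ *cyclic* if, for some $k\ge2$, there is a random operation $\phi:D^k\to D$, always invariant under cyclic shifts of its arguments, such that
$$
\mathbb E\,g(\phi(x^1,\dots,x^k))\ge\frac1k\sum_i g(x^i).
$$
This must hold for all $x^1,\dots,x^k$, for every $g\in\Delta$ and for every unary $g$. The operation acts coordinatewise.

The *basic LP relaxation* of a sum of functions chooses a probability distribution for each term and each variable, with consistent one-coordinate marginals, and maximizes the expected value.

**Theorem A** (Kolmogorov et al., 2017, Theorem 22 and Corollary 25, building on Kozik and Ochremiak, 2015, and Bulatov, 2011). *Consider maximizing a non-negative combination of functions from $\Delta$ and unary functions, where variables may repeat within a term. If $\Delta$ is not cyclic, this is NP-hard. If $\Delta$ is cyclic, it is solvable in polynomial time, and the basic LP relaxation is exact once each variable is restricted to the values it takes in feasible solutions.*

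We use the following dual form.

**Lemma 1.** *Let $B=\prod_vD_v$ contain $0$. Suppose every $d\in D_v$ is the $v$-th coordinate of a point of $B\cap\operatorname{dom}f$, and the terms of $f$ restricted to $B$ form a cyclic set. Then $f\le p^T\chi$ on $B$ if and only if there are numbers $\lambda_{t,v}(d)$, with $\lambda_{t,v}(0)=0$, such that*
$$
\begin{aligned}
c_tg_t(r)&\le\sum_{v\in\sigma_t}\lambda_{t,v}(r_v)&&\forall t,\ r\in\textstyle\prod_{v\in\sigma_t}D_v,\\
\ell_v(d)+\sum_{t:\,v\in\sigma_t}\lambda_{t,v}(d)&\le p_v&&\forall v,\ d\in D_v\setminus\{0\}.
\end{aligned}\tag{4}
$$

*Proof.* Summing (4) proves sufficiency. Both conditions define rational polyhedra in $p$, so for necessity we may take $p$ rational. If (4) is infeasible, Farkas' lemma gives non-negative weights on nonzero tuples and modes. They have consistent marginals on the modes and give $f-p^T\chi$ a positive value. Scale them down and put the remaining probability at zero. This is a solution of the basic LP with positive value, so Theorem A gives $x\in B$ with $f(x)>p^T\chi(x)$. ∎

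A *semidefinite lift of size $r$* represents a polytope as a linear image of an affine slice of the cone of $r\times r$ positive semidefinite matrices. Linear extended formulations are a special case. The *psd rank* of a matrix is the least $r$ for which its entries can be written as $\operatorname{tr}(P_iQ_j)$ with $P_i,Q_j$ in that cone.

**Theorem B.** *(i) The minimum size of a semidefinite lift of a polytope equals the psd rank of its slack matrix (Gouveia et al., 2013; Fiorini et al., 2015). (ii) There are $k$-vertex graphs whose stable set polytopes require size $2^{\Omega(k^{1/13})}$ (Lee et al., 2015, Corollary 1.2).*

## 3 Games generated by a language

### 3.1 Implication vs exclusion

**Definition 1.** A *gadget* is a $\Gamma$-objective $h\le0$. A relation is *definable* if it is a coordinate projection of the zero set of a gadget. A grounded function $F$ is *expressible* if
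$$
F(x)=\max_z[\,f(x,z):h(x,z)=0\,]
$$
for some $\Gamma$-objective $f$ and gadget $h$.

We use the following closure properties freely.

- Expressible functions are closed under non-negative rational combinations. They include all grounded unary functions, and $\delta_R$ for every definable $R$.
- Definable relations are closed under products, intersections and projections.
- The domain of an expressible $F$ is definable, using the gadget $0\cdot f+h$.
- If $F\le0$ is expressible, its zero set is definable, using $f+Mh$ for large $M$.

**Definition 2.** A mode $a$ is *complementary* if the implication
$$
\{(0,0),(0,a),(a,a)\}
$$
is definable. It is *exclusive* if the exclusion
$$
\{(0,0),(0,a),(a,0)\}
$$
is definable. The language is *frustrated* if some mode is both complementary and exclusive.

Modes $a,b$ are *linked* if $\{(0,0),(a,b)\}$ is definable. This relation is symmetric and transitive, but a mode need not be linked to itself. Two modes belong to the same *class* if they are equal or linked.

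Suppose $a,b$ are linked and a coordinate of a definable relation ranges within $\{0,a\}$. Composing with the link *relabels* $a$ as $b$ in that coordinate. Thus being complementary and being exclusive are properties of classes.

A complementary mode is linked to itself, by intersecting the implication with its transpose. Moreover, if $b,c$ lie in one complementary class, then the product $\chi(x_u)\chi(x_v)$ is expressible on $\{0,b\}\times\{0,c\}$. To see this, maximize $\chi(z)$ subject to relabelled implications from $z$ to $x_u$ and from $z$ to $x_v$.

### 3.2 Full characterization of core

Fix a $\Gamma$-game. For each complementary class $C$, put $D_C=C\cup\{0\}$ and
$$
\rho_C(T):=\max[\,f(x):x\in D_C^m,\ \operatorname{supp}x=T\,].
$$
For each activity $v$ and non-complementary mode $a$ such that some $x\in\operatorname{dom}f$ has $x_v=a$, put
$$
T_{v,a}:=\bigcap_{x\in\operatorname{dom}f,\ x_v=a}\operatorname{supp}x,\qquad
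\beta_{v,a}:=\max[\,f(x):x_v=a,\ \operatorname{supp}x=T_{v,a}\,].
$$
Writing $p=A^Ty$, our dual program is
$$
\min_{y\ge0}\ \big[\,\mathbf 1^Ty:\ \ p(T)\ge\rho_C(T)\ \ \forall C,T;\quad p(T_{v,a})\ge\beta_{v,a}\ \ \forall v,a\,\big].\tag{5}
$$

**Theorem 1.** *Let $\Gamma$ be a finite language.*

*(i) If $\Gamma$ is not frustrated, then the following hold for every $\Gamma$-game.*

- *(a) Every $\rho_C$ is supermodular.*
- *(b) The feasible region of (5) is $\Omega$. Hence the core is non-empty if and only if (5) has value $\nu(\mathbf 1)$, and it then consists of the optimal solutions of (5).*
- *(c) This region is a projection of a polyhedron with $O_\Gamma(n+m+s)$ inequalities.*

*(ii) If $\Gamma$ is frustrated, then the following hold, already for $A=I$.*

- *(a) For infinitely many $n$, some $\Gamma$-game with $n$ players and $O(n^2)$ terms has a non-empty core whose semidefinite lifts all have size $2^{n^{\Omega(1)}}$.*
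- *(b) Core non-emptiness is complete for $\Delta_2^p=\mathrm P^{\mathrm{NP}}$.*
- *(c) Finding a core member is NP-hard, even when the core is known to be non-empty.*

In case (i), the constraints of (5) indexed by $C$ are the coalition constraints of the convex game $S\mapsto\max_{T\subseteq S}\rho_C(T)$ on the activities. There are fewer than $|D|$ such games. The other constraints are those of the dual of a linear packing game with fewer than $|D|m$ columns. The proofs of (i)(a) and (i)(b) do not use finiteness of $\Gamma$.

### 3.3 Packing constraints and convex games

A *minimal violator* of $F$ is a point $x$ such that $F(x)>0$ and $F\le0$ at every proper restriction of $x$.

**Lemma 2.** *Let $x$ be a minimal violator of an expressible function $F$.*

*(i) The modes at any two distinct coordinates of $\operatorname{supp}x$ are linked.*

*(ii) If $x_v$ is a non-complementary mode, then every $x'\in\operatorname{dom}F$ with $x'_v=x_v$ satisfies $\operatorname{supp}x'\supseteq\operatorname{supp}x$.*

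*Proof.* For large $M$, the expressible function
$$
H(z)=F(z)-F(x)\frac{|\operatorname{supp}z|}{|\operatorname{supp}x|}-M\,\big|\{u:z_u\notin\{0,x_u\}\}\big|
$$
is non-positive and has zero set $\{0,x\}$. Projecting this set proves (i).

For (ii), suppose $x'_u=0\ne x_u$. Since $\operatorname{dom}H=\operatorname{dom}F$, the number
$$
\theta=-\max[\,H(z):z_u=0,\ z_v=x_v\,]
$$
is finite and positive. Restrict to $z_u\in\{0,x_u\}$ and $z_v\in\{0,x_v\}$. There the function $H(z)+\theta(\chi(z_v)-\chi(z_u))$ is non-positive. Its zero set projects on the coordinates $(u,v)$ to $\{(0,0),(0,x_v),(x_u,x_v)\}$. By (i) and relabelling, $x_v$ is complementary, a contradiction. ∎

**Lemma 3.** *Let $R$ be definable, let $a$ be non-complementary, and suppose $R'=\{x\in R:x_v=a\}$ is non-empty. Put $T=\bigcap_{x\in R'}\operatorname{supp}x$. Then $x|_T\in R$ for every $x\in R'$, and $\{0\}\cup\{x|_T:x\in R'\}$ is definable. If $a$ is not linked to itself, then $T=\{v\}$.*

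*Proof.* Let $F$ be $\delta_R$ plus a reward of $1$ for mode $a$ at $v$. Every $x\in R'$ has a restriction that is a minimal violator of $F$. Its support contains $T$ by definition, and is contained in $T$ by Lemma 2(ii). So this minimal violator is $x|_T$.

If $|T|>1$, Lemma 2(i) links $a$ to some mode, and hence to itself.

Finally, consider the points of $R$ with support in $T$ and $z_v\in\{0,a\}$. On them, $|T|\chi(z_v)-|\operatorname{supp}z|$ is non-positive and has the required zero set. ∎

The next lemma is the source of convexity. Write $[x]$ for the unit mass at $x$.

**Lemma 4 (Uncrossing).** *Let $C$ be a complementary class that is not exclusive, and let $F$ be expressible. Let $x,x'\in\operatorname{dom}F$ have entries in $D_C$ and supports $S,S'$. Then there are probability distributions $\mu^\vee$ and $\mu^\wedge$, on points with support exactly $S\cup S'$ and $S\cap S'$ respectively, such that $\mu^\vee+\mu^\wedge$ has the same one-coordinate marginals as $[x]+[x']$ and*
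$$
\mathbb E_{\mu^\vee}F+\mathbb E_{\mu^\wedge}F\ge F(x)+F(x').
$$

*Proof.* Let $K$ be the *conflict set* of $x,x'$, meaning the coordinates where they use two different nonzero modes. We induct on $|K|$, for all $F$ simultaneously.

Restrict $F$ to the box $\prod_v\{0,x_v,x'_v\}$. A *plan* is a non-negative weighting of the nonzero points of $\operatorname{dom}F$ that gives each mode at each coordinate the same total weight as $[x]+[x']$ does. The plans form a non-empty polytope.

By LP duality, there is a sum $\ell$ of grounded unary functions with $F-\ell\le0$ such that the plans maximizing $F$ are exactly those carried by the zero set $R$ of $F-\ell$. This set is definable.

Each coordinate outside $K$ has at most one mode in the box. Therefore every summand of
$$
Q(z)=\sum_{u<v,\ \ u,v\notin K}\chi(z_u)\chi(z_v)
$$
is expressible there. Maximize $Q$ over the plans carried by $R$. A second application of duality gives $\ell'$ with $\delta_R+Q-\ell'\le0$, whose zero set $R'\subseteq R$ is definable and carries a plan. Among the plans carried by $R'$, choose $\mu$ maximizing
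$$
\sum_z\mu(z)\,|\operatorname{supp}z|^2.\tag{6}
$$

We claim that the supports of the points charged by $\mu$ form a chain. Otherwise two such points $z,z'$ satisfy $z_u\ne0=z'_u$ and $z'_v\ne0=z_v$ for some $u,v$.

Suppose first that $u,v\notin K$. Omit the summand indexed by $\{u,v\}$ from $\delta_R+Q-\ell'$. The result is still expressible and non-positive. It vanishes at $z$ and $z'$, and is negative whenever both coordinates $u,v$ are nonzero. Its zero set therefore projects to $\{(0,0),(z_u,0),(0,z'_v)\}$. After relabelling, $C$ is exclusive, a contradiction.

So $u$ or $v$ lies in $K$, and the conflict set of $z,z'$ is a proper subset of $K$. Apply the induction hypothesis to $\delta_{R'}$ and $z,z'$. It gives two distributions carried by $R'$. Replace a small multiple of $[z]+[z']$ in $\mu$ by the same multiple of their sum, discarding any mass at the origin. The result is a plan carried by $R'$. It has a larger value of (6), since two incomparable sets have been replaced by their union and intersection. This contradiction proves the claim, including when $K=\emptyset$.

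The weighted chain covers each element of $S\cap S'$ with weight $2$ and each element of $S\triangle S'$ with weight $1$. It must therefore consist of $S\cup S'$ and $S\cap S'$, with weight $1$ each. If these sets coincide, split the weight evenly. If one is empty, use the unit mass at the origin for it. This defines $\mu^\vee$ and $\mu^\wedge$. The inequality holds because $\mu$ is carried by $R$, and so maximizes $F$ among plans. ∎

*Proof of Theorem 1(i)(a) and (b).* Part (a) follows by applying Lemma 4 to points attaining $\rho_C(S)$ and $\rho_C(S')$.

By (3), all constraints of (5) hold on $\Omega$. Conversely, let $y\ge0$ be rational and outside $\Omega$. Then $f-p^T\chi$ has a minimal violator $x$. By Lemma 2(i), its modes lie in one class $C$.

If $C$ is complementary, then $p(\operatorname{supp}x)<\rho_C(\operatorname{supp}x)$. Otherwise, choose $v\in\operatorname{supp}x$ and put $a=x_v$. Lemma 2(ii) gives $\operatorname{supp}x=T_{v,a}$, so $p(T_{v,a})<\beta_{v,a}$. In both cases $y$ violates (5). Two rational polyhedra with the same rational points are equal, which proves (b). ∎

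### 3.4 A dual program of linear size

Fix a complementary class $C$ of an unfrustrated language. It remains to compress the constraints $p(T)\ge\rho_C(T)$. Given a relation $\prec$, call two distinct elements *incomparable* if neither precedes the other.

**Lemma 5.** *There is an asymmetric relation $\prec$ on $D_C$, with $0\prec b$ for every $b\in C$, that has the following property. Let $F$ be expressible, and let $x,x'\in\operatorname{dom}F$ have entries in $D_C$. Exchanging their entries on a set $K$ does not decrease $F(x)+F(x')$ in either of these cases:*

*(i) $K$ is the set of coordinates where $x$ and $x'$ are incomparable;*

*(ii) there is no such coordinate, and $K=\{v:x'_v\prec x_v\}$.*

*Proof.* Fix $a\in C$. Let $\mathcal G$ consist of the functions obtained from expressible ones by restricting all variables to $D_C$, adding unary functions that need not be grounded, and maximizing out variables. This family is closed under those operations, under sums and under positive scaling.

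Every $G\in\mathcal G$ is supermodular on points with entries in $\{0,a\}$. Indeed, take optimal extensions of two such points and apply Lemma 4. The added unary functions contribute the same total before and after, because marginals are preserved. On the visible coordinates, the two distributions produce exactly the join and the meet.

For ordered pairs of distinct elements of $D_C$, write $(c,d)\approx(c',d')$ if some binary $H\in\mathcal G$ satisfies
$$
H(c,c')+H(d,d')>H(c,d')+H(d,c').
$$
By adding unary functions, we can *normalize* $H$ to vanish at $(c,c')$ and $(d,d')$ and be negative elsewhere. Adding two normalized functions and maximizing out their common variable shows that $\approx$ is transitive. It is also symmetric, and it is preserved by reversing both pairs.

Links give $(0,a)\approx(0,b)$ for all $b\in C$. Supermodularity gives $(0,a)\not\approx(a,0)$. Define $c\prec d$ to mean $(0,a)\approx(c,d)$. Then $\prec$ is asymmetric, and $0\prec b$ for all $b\in C$.

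*(ii)* Fix the coordinates where $x,x'$ agree. At any other coordinate $v$, their two entries are $c_v\prec d_v$. Let $H_v$ be a normalized witness of $(0,a)\approx(c_v,d_v)$. The function
$$
G_M(z)=\max_\xi\Big[F(\xi)+M\sum_vH_v(z_v,\xi_v)\Big]
$$
belongs to $\mathcal G$, so it is supermodular for $z_v\in\{0,a\}$. As $M\to\infty$, it tends to the value of $F$ at the point with entry $c_v$ where $z_v=0$ and entry $d_v$ where $z_v=a$. The supermodular inequality passes to the limit and gives (ii).

*(i)* Write the points of $\prod_v\{x_v,x'_v\}$ as $(\alpha,\eta)$, where $\alpha$ is the part on $K$. If (i) fails, choose two points of this box, at minimum Hamming distance, such that
$$
F(\alpha,\eta)+F(\alpha',\eta')>F(\alpha,\eta')+F(\alpha',\eta).\tag{7}
$$
Necessarily $\alpha\ne\alpha'$ and $\eta\ne\eta'$.

Suppose the box spanned by these two points contains some $(\gamma,\zeta)\in\operatorname{dom}F$ with $\gamma\notin\{\alpha,\alpha'\}$. This point is closer to each of the two than they are to each other. By minimality, $F(\gamma,\eta)$ and $F(\gamma,\eta')$ are finite. Minimality also gives
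$$
\begin{aligned}
F(\alpha,\eta)+F(\gamma,\eta')&\le F(\alpha,\eta')+F(\gamma,\eta),\\
F(\gamma,\eta)+F(\alpha',\eta')&\le F(\gamma,\eta')+F(\alpha',\eta).
\end{aligned}
$$
Their sum contradicts (7). The same argument excludes $\zeta\notin\{\eta,\eta'\}$. Thus the only possible points of $\operatorname{dom}F$ in this smaller box are the four in (7).

Choose $u\in K$ and $v\notin K$ where the two points differ, and maximize out all other coordinates within the smaller box. Then (7) gives $(\alpha_u,\alpha'_u)\approx(\eta_v,\eta'_v)$. The second pair is comparable, so the first is too. This contradicts $u\in K$. ∎

*Proof of Theorem 1(i)(c).* Fix a linear order on $D$. For each $T$ with $\rho_C(T)$ finite, let $x^T$ be the lexicographically first point attaining $\rho_C(T)$. Put
$$
D_v=\{x^T_v:\rho_C(T)>-\infty\},\qquad B=\prod_vD_v.
$$
The box $B$ contains $0$. The constraints $p(T)\ge\rho_C(T)$ all hold if and only if $f\le p^T\chi$ on $B$.

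We claim that no $D_v$ contains an incomparable pair. Otherwise, exchange the entries of some $x^S$ and $x^T$ on all their incomparable coordinates. Both supports are unchanged, because $0$ is comparable with every mode in $C$. By Lemma 5(i), the new points still attain $\rho_C(S)$ and $\rho_C(T)$. At the first exchanged coordinate, one of them has become lexicographically earlier, a contradiction.

Extend $\prec$ to a tournament on $D$. Let $\sqcap$ and $\sqcup$ return the lower and the upper element of a pair in this tournament. Both operations are commutative. By Lemma 5(ii), each term $g$ of $f$, restricted to $B$, satisfies
$$
g(r\sqcap r')+g(r\sqcup r')\ge g(r)+g(r').
$$
Unary functions satisfy this with equality. This is a tournament pair in the sense of Cohen et al. (2008), and choosing $\sqcap$ or $\sqcup$ with equal probability shows that the restricted terms are cyclic.

Every element of $D_v$ occurs at $v$ in some feasible point $x^T\in B$. Lemma 1 therefore replaces the constraints for $C$ by the $O_\Gamma(m+s)$ inequalities (4). Doing this for every complementary class proves (c). ∎

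### 3.5 Frustrated languages

*Proof of Theorem 1(ii).* Let $a$ be complementary and exclusive. Consider any binary program with non-negative linear rewards and constraints of the forms $x_u\le x_v$ and $x_u+x_v\le1$.

We turn it into a $\Gamma$-game with $A=I$. Let its variables, which we call *primary*, range over $\{0,a\}$. Replace each constraint by a copy of the corresponding gadget with its own auxiliary variables. Scale the gadgets so that any nonzero gadget value outweighs all rewards. Then:

- Every point of non-negative value induces a feasible binary solution of the same value.
- Every feasible binary solution extends to a point of the same value. A gadget's auxiliary variables can be taken to be zero whenever both its primary variables are zero.

In particular, a non-negative division of $\nu(\mathbf 1)$ among the primary players is in the core if it pays the support of every feasible binary solution at least its reward.

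*(a)* Let $G$ be a $k$-vertex graph from Theorem B(ii). Use variables $x_v,q_v$ for each vertex, and two more variables $q,z$. Give reward $1$ to each $x_v$ and reward $k+1$ to $z$. Impose $x_u+x_v\le1$ on the edges, together with
$$
x_v+z\le1,\qquad x_v\le q_v,\qquad x_v\le q,\qquad z\le q_v,\qquad z\le q.
$$
Then $\nu(\mathbf 1)=k+1$.

Let $\xi$ be a vertex of the polytope $\{\xi\ge0:\xi(J)\le1\text{ for all stable sets }J\}$. Define $y^\xi$ by paying $1$ to $q$, $1-\xi_v$ to $q_v$, and $\sum_v\xi_v$ to $z$. A solution with $z=1$ receives $k+1$. A solution selecting a non-empty stable set $J$ receives at least $1+|J|-\xi(J)\ge|J|$. So $y^\xi$ is in the core.

For a stable set $J$, let $W_J$ consist of all players except $z$ and the $q_v$ with $v\notin J$. The inequality $y(W_J)\ge|J|$ is valid for the core, and its slack at $y^\xi$ is $1-\xi(J)$.

If the core has a lift of size $r$, Theorem B(i) bounds the psd rank of this matrix of slacks by $r+1$. By antiblocking duality, the stable set polytope is defined by the inequalities $\xi^Tx\le1$ and $k$ non-negativity constraints. Its slack matrix therefore has psd rank at most $r+1+k$. Hence $r\ge2^{\Omega(k^{1/13})}$. The game has at least $k$ players, and $O(k^2)$ players and terms, which proves (a).

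*(b)* With an NP oracle, we can compute $\nu(\mathbf 1)$ by binary search and minimize over (3) by the ellipsoid method (Grötschel et al., 1988). So the problem is in $\Delta_2^p$.

It is $\Delta_2^p$-hard to decide whether the lexicographically largest satisfying assignment of a satisfiable CNF formula ends in $1$ (Krentel, 1988). Form two formulas by adding a unit clause that sets the last variable to $1$ or to $0$. For each, build a weighted graph as follows, where $k$ is the number of variables. Take an edge for each pair of opposite literals and a clique of literal occurrences for each clause. Join every occurrence to the opposite literal. Give each vertex weight $2^k$, and add $2^{k-j}$ for the $j$-th positive literal.

Call the two graphs $G$ and $H$, and let $\alpha$ denote the maximum weight of a stable set. The answer is yes exactly when $\alpha(G)\ge\alpha(H)$.

Let $G_0$ be $G$ with its weights tripled. Let $G_1,G_2,G_3$ be copies of $H$ with their weights doubled. Use a variable for each vertex, rewarded by its weight, with exclusions on the edges. Add pairwise exclusive variables $z_0,\dots,z_3$ and variables $q_1,q_2,q_3$. Require each vertex of $G_i$ to imply $z_i$, and require $z_i\le q_j$ whenever $i\ne j$. Then
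$$
\nu(\mathbf 1)=\max\{3\alpha(G),\,2\alpha(H)\}.
$$
If $\alpha(G)\ge\alpha(H)$, paying $\alpha(G)$ to each $q_j$ gives a core member.

Otherwise, for $i=1,2,3$, take the solution consisting of $z_i$, the two $q_j$ with $j\ne i$, and an optimal stable set of $G_i$. Each has value $2\alpha(H)$. For every constraint, both its variables vanish in at least one of these three solutions. Thus every player, auxiliary players included, is needed in at most two of them. Any $y\in\Omega$ then satisfies $2\cdot\mathbf 1^Ty\ge6\alpha(H)>2\nu(\mathbf 1)$, so the core is empty.

*(c)* Use unit rewards on the vertices of a graph, exclusions on its edges, and constraints $x_v\le q$. Giving everything to $q$ is a core allocation. The entries of any core member sum to the stability number. ∎

## 4 Further results

Theorem 1(i) shows that a small dual program exists, but its coefficients may be hard to compute. We now determine when it can be constructed efficiently. In this section $\Gamma$ is finite and closed under identifying arguments. This is the usual convention that a variable may occur more than once in a term.

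### 4.1 Finding a core member

For a complementary class $C$, let $\Delta_C$ consist of the functions of $\Gamma$ with all arguments restricted to $D_C$.

Let $a$ be a non-complementary mode that is linked to itself. Call a non-empty set $E\subseteq D$ *$a$-anchored* if $\{(0,0)\}\cup(\{a\}\times E)$ is definable. For example, $\{0\}$ and $\{a\}$ are $a$-anchored. Let $\Delta_a$ consist of the restrictions of functions of $\Gamma$ to products of $a$-anchored sets.

**Theorem 2.** *If $\Gamma$ is not frustrated and all the sets $\Delta_C$ and $\Delta_a$ are cyclic, then a linear program as in Theorem 1(i)(c) can be constructed in polynomial time. In particular, a core member can be found in polynomial time whenever one exists. In every other case, finding a core member is NP-hard, even for games with $A=I$ and a non-empty core.*

The proof is in the Appendix. On the tractable side, core non-emptiness is in NP: a point attaining the value of (5) is a certificate.

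### 4.2 Recognizing frustration

**Proposition 1.** *Whether $\Gamma$ is frustrated can be decided by solving finitely many systems of linear inequalities.*

*Proof.* Suppose a gadget defines one of the two relations in Definition 2. Let $x^1,x^2$ be zeros of the gadget that project to the two nonzero tuples. Identify variables having the same pair $(x^1_v,x^2_v)$. The two primary variables remain distinct, and the same relation is defined. So we may take $D^2$ as the set of variables, with $x^1,x^2$ the two coordinate projections.

Restrict the variable $(d,d')$ to $\{0,d,d'\}$. Include, possibly with weight zero, every term that is finite at both $x^1$ and $x^2$. The gadget's domain is now fixed. The remaining requirements are non-positivity, vanishing at $x^1,x^2$, and negativity at every point projecting to the forbidden pair. These are linear conditions on the weights and the unary values. ∎

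## 5 Applications

### 5.1 Binary games

**Theorem 3.** *A language over $D=\mathbb B$ is unfrustrated if and only if one of the following conditions holds for all its functions $g$ and all $x,x'\in\operatorname{dom}g$:*

- *(S) supermodularity: $g(x)+g(x')\le g(x\vee x')+g(x\wedge x')$;*
- *(I) individual subadditivity: $g(x)\le\sum_{v\in\operatorname{supp}x}g(\mathbf e_v)$;*
- *(B) block subadditivity: $g(x)\le g(x\wedge x')+g(x-x\wedge x')$.*

*Proof.* Each condition passes to $\Gamma$-objectives. Under (S), the zero set of a gadget is closed under joins, so exclusion is not definable. Under (I), it contains the unit vectors below each of its points. Under (B), it is closed under set differences. In the last two cases, implication is not definable.

Conversely, let $\Gamma$ be unfrustrated. If the mode $1$ is complementary, Lemma 4 gives (S).

If $1$ is not linked to itself, minimal violators are unit vectors by Lemma 2(i). Thus $g(x)\le p^Tx$ for every rational $p$ with $p_v\ge g(\mathbf e_v)$ for all $v$. This gives (I).

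Finally, suppose $1$ is linked to itself and is not complementary. We first prove (B) when $x'\le x$, where we may assume $0\ne x'\ne x$. Use links to tie the support of $x-x'$ to one variable and the support of $x'$ to a second. Set all other coordinates to zero. From the resulting function, subtract the linear function that agrees with it at $(0,1)$ and $(1,1)$. If (B) failed, the difference would be negative at $(1,0)$ and would define an implication.

For general $x,x'$, take $v\in\operatorname{supp}x\setminus\operatorname{supp}x'$. Let $T$ be given by Lemma 3 for $R=\operatorname{dom}g$. The proof of that lemma exhibits $x|_T$ as a minimal violator. If $T$ met $\operatorname{supp}x'$, Lemma 2(ii) would give $v\in\operatorname{supp}x'$. So $T$ is disjoint from $\operatorname{supp}x'$. By the case already proved, $x-x|_T\in\operatorname{dom}g$. Repeating this step gives $x\wedge x'\in\operatorname{dom}g$. The same case, applied to $x\wedge x'\le x$, now gives (B). ∎

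Under (I), program (5) reduces to
$$
\min_{y\ge0}[\,\mathbf 1^Ty:y^TA\ge(f(\mathbf e_1),\dots,f(\mathbf e_m))\,].
$$
This is the dual program of Du et al. (2026, Theorem 1). Their hypothesis has the following converse.

**Corollary 1.** *Let $g:\mathbb B^r\to\mathbb Q$ be any grounded function that is not individually subadditive. Consider the games $\max_{x\in\mathbb B^m}[f(x):Ax\le w]$, where $A$ is an arbitrary binary matrix without zero columns and $f$ is a linear function plus a non-negative combination of copies of $g$. Conclusions (a)–(c) of Theorem 1(ii) hold for these games.*

*Proof.* A minimal violator of $g(x)-\sum_vg(\mathbf e_v)x_v$ has at least two nonzero coordinates, while all unit vectors lie in the domain. The proof of Lemma 2(ii) therefore constructs a finite-valued implication gadget from $g$.

Use this gadget in Section 3.5. Enforce each exclusion by appending a row with two ones to the identity matrix. The new player is needed only when one of the two variables is nonzero, just like an auxiliary player of a gadget. The three proofs apply unchanged. ∎

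Du et al. ask for a characterization when the objective is not individually subadditive, for instance when it is supermodular. Corollary 1 applies already to $g=x_1x_2$. For these games no polynomial-size linear or semidefinite program describes the core. Moreover, neither emptiness nor non-emptiness has polynomial-time checkable certificates unless $\mathrm{NP}=\mathrm{coNP}$.

### 5.2 Portfolio games

The portfolio game has $A=I$ and $f(x)=\mu^Tx-\frac\gamma2x^T\Sigma x$ with $\gamma>0$. Non-negative covariances give (I), the case treated by Du et al. Non-positive covariances between distinct assets give (S).

With both signs, $x_1x_2-x_1$ defines an implication and $-x_1x_2$ defines an exclusion, so Theorem 1(ii) applies. Positive definiteness of $\Sigma$ is no restriction, since on binary points an increase of its diagonal can be absorbed into $\mu$.

### 5.3 Competing platforms

Let each player join one of $k$ platforms or stay idle. Players have arbitrary individual payoffs. Pairs on the same platform $c$ earn a non-negative bonus, which may depend on the pair and on $c$. Pairs on different platforms pay a non-negative penalty.

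Every such objective is supermodular on each $\{0,c\}^m$. It also satisfies $f(x)\le\sum_cf(x^c)$, where $x^c$ retains only the entries equal to $c$. Hence the zero set of a gadget contains $x^c$ whenever it contains $x$, and it is closed under joins within $\{0,c\}^m$. No mode is exclusive, and each platform forms its own complementary class.

The games need not be convex, and the objectives need not be individually subadditive. Nevertheless, (5) describes the core through $k$ convex games, and Lemma 1 gives the linear program explicitly.

## 6 Concluding remarks and open questions

For finite languages with arbitrary separable terms, small dual descriptions of the core arise only from convexity and packing duality. Three questions remain outside our results.

1. On the tractable side of Theorem 2, core non-emptiness can be trivial, as for convex games, or NP-complete, as for the quadratic matching games of Du et al. For which languages is it in P?
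2. We allow each mode to be priced separately. For $|D|\ge3$, what is the classification when only a common fixed charge is available for each activity?
3. Is there an analogous dichotomy for continuous or mixed-integer domains?

## References

- Bulatov, A. (2011). Complexity of conservative constraint satisfaction problems. *ACM Trans. Comput. Logic* 12.
- Cohen, D., Cooper, M., Jeavons, P. (2008). Generalising submodularity and Horn clauses: tractable optimization problems defined by tournament pair multimorphisms. *Theoret. Comput. Sci.* 401.
- Cohen, D., Cooper, M., Jeavons, P., Krokhin, A. (2006). The complexity of soft constraint satisfaction. *Artificial Intelligence* 170.
- Deng, X., Ibaraki, T., Nagamochi, H. (1999). Algorithmic aspects of the core of combinatorial optimization games. *Math. Oper. Res.* 24.
- Deng, X., Papadimitriou, C. (1994). On the complexity of cooperative solution concepts. *Math. Oper. Res.* 19.
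- Du, D., Fang, Q., Liu, B., Lu, T., Wu, C. (2026). Full characterization of core for nonlinear optimization games. arXiv:2601.13124.
- Fiorini, S., Massar, S., Pokutta, S., Tiwary, H. R., de Wolf, R. (2015). Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM* 62.
- Gouveia, J., Parrilo, P., Thomas, R. (2013). Lifts of convex sets and cone factorizations. *Math. Oper. Res.* 38.
- Grabisch, M., Tiwary, H. R. (2026). Polyhedral methods for cooperative games: small lifts and hard faces. arXiv:2609.24593.
- Greco, G., Malizia, E., Palopoli, L., Scarcello, F. (2011). On the complexity of the core over coalition structures. *IJCAI*.
- Grötschel, M., Lovász, L., Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.
- Kolmogorov, V., Krokhin, A., Rolínek, M. (2017). The complexity of general-valued CSPs. *SIAM J. Comput.* 46. Numbering as in arXiv:1502.07327.
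- Kolmogorov, V., Živný, S. (2013). The complexity of conservative valued CSPs. *J. ACM* 60.
- Kozik, M., Ochremiak, J. (2015). Algebraic properties of valued constraint satisfaction problem. *ICALP*.
- Krentel, M. (1988). The complexity of optimization problems. *J. Comput. System Sci.* 36.
- Lee, J. R., Raghavendra, P., Steurer, D. (2015). Lower bounds on the size of semidefinite programming relaxations. *STOC*. arXiv:1411.6317.
- Owen, G. (1975). On the core of linear production games. *Math. Programming* 9.
- Samet, D., Zemel, E. (1984). On the core and dual set of linear programming games. *Math. Oper. Res.* 9.
- Shapley, L. S. (1971). Cores of convex games. *Internat. J. Game Theory* 1.

## Appendix: proof of Theorem 2

### A. The tractable case

We construct the constraints of (5).

For a complementary class $C$, let $D_v$ be the set of values taken at $v$ by points of $D_C^m\cap\operatorname{dom}f$. Theorem A computes these sets in polynomial time. Lemma 1 then supplies the system (4) for $C$.

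Now let $a$ be non-complementary. If it is not linked to itself, Lemma 3 gives $T_{v,a}=\{v\}$. The constraint bounds $p_v$ below by the value of $f$ at the point with single nonzero entry $a$ at $v$. It is omitted if that value is $-\infty$.

Otherwise, we grow a set $U$ of coordinates, together with $a$-anchored sets $E_u\subseteq D\setminus\{0\}$ for $u\in U$. We maintain the invariant
$$
x\in\operatorname{dom}f,\ x_v=a\quad\Longrightarrow\quad x_u\in E_u\ \ \forall u\in U.
$$
Start with $U=\{v\}$ and $E_v=\{a\}$. For each term $t$, put
$$
R_t=\{r\in\operatorname{dom}g_t:r_u\in E_u\ \ \forall u\in U\cap\sigma_t\}.
$$
If some $R_t$ is empty, no feasible point has $x_v=a$, and there is no constraint to construct.

Attach a new variable $z\in\{0,a\}$ to $\operatorname{dom}g_t$ through the anchoring relations for the sets $E_u$ with $u\in U\cap\sigma_t$. This gives a definable relation whose tuples with $z=a$ are exactly $\{a\}\times R_t$. Apply Lemma 3 at $z$. If a coordinate $u'\in\sigma_t\setminus U$ is nonzero throughout $R_t$, the lemma shows that $E_{u'}=\{r_{u'}:r\in R_t\}$ is $a$-anchored. Add $u'$ to $U$. The invariant is preserved.

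After fewer than $m$ additions, no term supplies a new coordinate. Lemma 3 then shows that setting the coordinates outside $U$ to zero keeps every tuple of $R_t$ in $\operatorname{dom}g_t$. Hence $x|_U\in\operatorname{dom}f$ for every feasible $x$ with $x_v=a$. If such a point exists, then $T_{v,a}=U$.

It remains to maximize $f$ subject to $x_u\in E_u$ on $U$ and $x_u=0$ elsewhere. This is an instance over $\Delta_a$, so Theorem A solves it in polynomial time. Its value is $\beta_{v,a}$, or $-\infty$ if the constraint is absent.

### B. The hard cases

Frustrated languages are covered by Theorem 1(ii)(c). Suppose instead that $\Gamma$ is unfrustrated and that some $\Delta_C$ or $\Delta_a$ is not cyclic. By Theorem A, the corresponding maximization problem is NP-hard.

Prepare an instance of it as follows.

1. Optimize separately any variable that occurs in no term from $\Delta_C$ or $\Delta_a$.
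2. Write each such term as a function of $\Gamma$ together with restrictions on its variables. By closure under identification, its variables may be taken to be distinct.
3. In the remaining unary terms, replace $-\infty$ by a large negative number and subtract the value at $0$.

The new optimum determines whether the original instance was feasible and, if so, its optimum.

For $\Delta_C$, the prepared instance is a $\Gamma$-objective restricted to $D_C^m$. Its game with $A=I$ is $S\mapsto\max_{T\subseteq S}\rho_C(T)$. This game is convex by Theorem 1(i)(a), so its core is non-empty (Shapley, 1971). The entries of any core member sum to the optimum.

For $\Delta_a$, add a player $z\in\{0,a\}$ with a reward $M$ exceeding the absolute value of every finite value of the prepared instance. Replace each restriction $x_u\in E$ by a gadget for $\{(0,0)\}\cup(\{a\}\times E)$ on $(z,x_u)$. Scale these gadgets so that violating any of them makes the objective negative.

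A point of non-negative value with $z=0$ then has all original variables equal to zero, and so has value $0$. Therefore giving everything to $z$ is a core allocation. The entries of any core member sum to $0$ if the prepared instance is infeasible, and to $M$ plus its optimum otherwise.

All large constants can be chosen with polynomially many bits. In both cases, a core member solves an NP-hard problem. ∎
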